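# Minimizing Weighted Condition Number via Convex Programming: Sharp Approximation Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of the spectral condition number $\kappa(XAX)$, where $A$ is a given positive definite matrix and $X$ ranges over the positive semidefinite members of a closed convex set $\Omega$. We assume that $0\notin\Omega$ and that the optimal value $\kappa^*$ is finite. For $A=I$, Lu and Pong reduced this problem to a solvable convex program. We extend their theorem, in approximate form, to every $A$ by means of a one-parameter family of convex programs. With $K=\sqrt{\kappa(A)}$, one member of the family has approximation ratio $(K+1)^2/(4K)$, which equals one when $A=I$. The best of $\lfloor\ln K\rfloor+1$ members has ratio at most $e^2(1+\ln K)^2\kappa(A)^{\gamma(\kappa^*)}$, where $\gamma<1/2$ is given explicitly by theta functions. For instance, $\gamma(10)<0.018$, while the exponent in Lu and Pong's bound for general $A$ is $1/2$. Both the constant and the exponent are sharp, even for diagonal $A$ and affine $\Omega$. For each rational $K>1$, every ratio below $(K+1)^2/(4K)$ is NP-hard to achieve. For each $\nu>1$, every exponent below $\gamma(\nu)$ is NP-hard to achieve on instances with $\kappa^*\le\nu$.

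**Key words:** condition number, positive definite preconditioner, convex programming, Heinz mean, hardness of approximation

**AMS subject classification:** 90C22, 90C25, 15A12, 65F35, 68Q17

## 1 Introduction

Following Lu and Pong [13], we study the problem

$$\kappa^*=\inf\{f(X):=\kappa(XAX)\ :\ X\in\mathcal S^n_+\cap\Omega\}. \tag{1}$$

Here $A$ is a positive definite matrix, $\Omega$ is a closed convex subset of the space $\mathcal S^n$ of real symmetric $n\times n$ matrices, and $\mathcal S^n_+$ is the positive semidefinite cone. The condition number $\kappa$ is the ratio of the largest to the smallest eigenvalue, and it is infinite at nonzero singular matrices. Two assumptions are in force throughout:

**A.1** $0\notin\Omega$;

**A.2** $\kappa^*<\infty$.

We also fix the notation

$$B=A^{1/2},\qquad K=\kappa(B)=\sqrt{\kappa(A)},\qquad \Gamma(K)=\frac{(K+1)^2}{4K}.$$

When $A=I$ we have $f(X)=\kappa(X)^2$, so (1) asks for the best conditioned positive definite matrix in $\Omega$. Maréchal and Ye [14] approximated this problem, for compact $\Omega$, by a sequence of convex programs. The main result of Lu and Pong [13, Theorems 3.3 and 3.5] is that a single convex program solves it exactly and attains its optimal value.

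For general $A$, problem (1) asks for an optimal positive definite preconditioner. Lu and Pong gave a convex relaxation with value $v_{\rm relax}\le\kappa^*$. By [13, Theorem 5.2 and Proposition 5.3], its solution satisfies

$$f(X)\le \kappa(A)^{1/2}\,v_{\rm relax}^{3/2}. \tag{2}$$

This bound does not reduce to exactness when $A=I$. It is also weak in the case of most interest, in which $A$ is ill conditioned but $\Omega$ contains a good preconditioner.

Later work has mostly treated special structures. There are fast algorithms for diagonal preconditioners and for certain families in which the preconditioner itself, rather than its factor $X$, is linearly parametrized [9, 11, 17]. Doğan, Ergür and Tsigaridas [7] proved geodesic convexity when the factor ranges over a symmetric Lie group. Local methods for Gram matrices and for sparse factors appear in [5] and [4]. For problem (1) with general $A$ and $\Omega$, we know of no earlier improvement of (2), and of no hardness result.

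In this paper we analyze a family of convex programs built from the Heinz mean $\frac12(B^{1-a}XB^a+B^aXB^{1-a})$, $0\le a\le 1/2$. Their quality is governed by the function

$$\gamma(\nu)=\frac12-\frac2\pi\arctan\omega(\nu),\qquad 
\omega(\nu)=\frac{\sum_{j\in\mathbb Z}\nu^{-(j+1/2)^2}}{\sum_{j\in\mathbb Z}\nu^{-j^2}}\qquad(\nu>1), \tag{3}$$

with $\gamma(1)=0$. Sample values are $\gamma(2)\approx 8.3\cdot10^{-7}$, $\gamma(10)\approx0.0175$ and $\gamma(100)\approx0.147$. We show that solving $\lfloor\ln K\rfloor+1$ of these programs produces a positive definite $X$ with

$$f(X)\le\kappa^*\cdot\min\left\{\Gamma(K),\ e^2(1+\ln K)^2\,\kappa(A)^{\gamma(\kappa^*)}\right\}. \tag{4}$$

As in [13], $X$ is either a positive multiple of a point of $\Omega$ or a recession direction of $\Omega$. In the second case it yields points of $\Omega$ whose values are arbitrarily close to $f(X)$. Since $\Gamma(1)=1$, the exact reformulation of Lu and Pong is the case $K=1$ of our result.

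We then prove that the constant $\Gamma(K)$ and the exponent $\gamma$ are optimal, even for diagonal $A$ and affine $\Omega$.

- For each rational $K>1$, approximating $\kappa^*$ within any fixed ratio below $\Gamma(K)$ is NP-hard. Thus the exactness in [13] is lost as soon as $K$ may exceed one.
- For each $\nu>1$ and $0<\beta<\gamma(\nu)$, it is NP-hard to distinguish $\kappa^*\le\nu$ from $\kappa^*\ge\kappa(A)^\beta$, with $\kappa(A)$ arbitrarily large.

The first bound in (4) follows quickly from the relaxation in [13] and a known operator inequality [8]; our contribution there is the matching hardness. The second bound rests on a positivity theorem for Heinz means (Lemma 3.2), which may be of separate interest.

Section 2 collects notation and the tools that we use. Section 3 introduces the convex programs and proves (4). Section 4 contains the two hardness results, and Section 5 has concluding remarks.

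## 2 Notations and preliminaries

We write $X\succeq Y$ (resp., $X\succ Y$) if $X-Y$ is positive semidefinite (resp., definite), and $\mathcal S^n_{++}$ for the set of positive definite matrices. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The smallest singular value is $\sigma_{\min}$, and $\mathrm{Diag}$ forms a block diagonal matrix. For $X\succ0$,

$$f(X)=\|BX\|^2\,\|(BX)^{-1}\|^2 .$$

Let $\Omega_\infty$ be the recession cone of $\Omega$. As in [13], we use the set

$$\Xi=\{t(1,X):t\ge0,\ X\in\Omega\}\cup\{(0,X):X\in\Omega_\infty\},$$

which is a closed convex cone by [20, Theorem 8.2].

Let $\mathbb D$ be the open unit disc and $\mathrm i$ the imaginary unit. For $\nu>1$, put

$$E_\nu=\{(\zeta+\zeta^{-1})/2\ :\ \nu^{-1/4}<|\zeta|<\nu^{1/4}\}.$$

This is the interior of the ellipse with foci $\pm1$ and minor semi-axis $b_\nu=\sinh(\frac14\ln\nu)$. Let $\varphi_\nu$ be the conformal map of $E_\nu$ onto $\mathbb D$ with $\varphi_\nu(0)=0$ and $\varphi_\nu'(0)>0$. By symmetry it is odd, and it is real and increasing on the real axis. Schwarz's formula (see [15, Chapter VI] and [12]) states that

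$$\varphi_\nu(\sin\theta)=\sqrt k\ \mathrm{sn}\Big(\frac{2\theta}{\pi}L_k(\pi/2);\,k\Big),\qquad \sqrt k=\omega(\nu). \tag{5}$$

Here $L_k(\theta)=\int_0^\theta(1-k^2\sin^2s)^{-1/2}ds$, and the Jacobi function $\mathrm{sn}$ satisfies $\mathrm{sn}(L_k(\theta);k)=\sin\theta$. In particular, $\varphi_\nu(1)=\omega(\nu)\in(0,1)$.

**Proposition 2.1** *The functions $\varphi_\nu$ and $\gamma$ have the following properties.*

*i) $\varphi_\nu(\xi)\ge\max\{\omega(\nu)\xi,\ \tanh(\pi\xi/(4b_\nu))\}$ for $\xi\in[0,1]$.*

*ii) $\gamma$ is continuous and nondecreasing on $[1,\infty)$, and $0<\gamma(\nu)<1/2$ for $\nu>1$.*

*Proof.* The function $L_k$ is convex on $[0,\pi/2]$, so $L_k(\theta)\le(2\theta/\pi)L_k(\pi/2)$ there. As $\mathrm{sn}$ increases on $[0,L_k(\pi/2)]$, (5) gives the first bound in (i). The function $\tanh(\pi\xi/(4b_\nu))$ maps the strip $|\mathrm{Im}\,\xi|<b_\nu$, which contains $E_\nu$, into $\mathbb D$. The Schwarz lemma for its composition with $\varphi_\nu^{-1}$ gives the second bound.

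For $\nu<\nu'$, the Schwarz lemma for $\varphi_{\nu'}\circ\varphi_\nu^{-1}$ gives $\omega(\nu')\le\omega(\nu)$. Continuity on $(1,\infty)$ is clear from (3), and (i) shows that $\omega(\nu)\to1$ as $\nu\downarrow1$. The bounds on $\gamma$ follow from $0<\omega(\nu)<1$. ∎

We next record three facts about holomorphic matrix functions.

**Proposition 2.2** *i) (Three lines theorem.) If an entire matrix function is bounded on the strip $|\mathrm{Re}\,z|\le1/2$ and has norm at most $c$ on its boundary, then it has norm at most $c$ on the strip.*

*ii) (Von Neumann's inequality, see [16].) If $\|V\|\le R$ and $F=[F_{ij}]$ is holomorphic near the disc $|w|\le R$, then the block matrix $F(V)=[F_{ij}(V)]$ satisfies $\|F(V)\|\le\max_{|w|\le R}\|F(w)\|$.*

*iii) Let $G:\mathbb D\to\mathbb C^{n\times n}$ be holomorphic, with all eigenvalues in $\mathbb D$, and let $G(w)=O(|w|^2)$ near $0$. Then every eigenvalue of $G(w)$ has modulus at most $|w|^2$.*

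*Proof.* Only (iii), a form of the spectral Schwarz lemma (cf. [18]), needs an argument. The function $\mathrm{tr}\,G(w)^j$ is bounded by $n$ and vanishes to order at least $2j$ at $0$. Hence $|\mathrm{tr}\,G(w)^j|\le n|w|^{2j}$. Thus the series $\sum_{j\ge0}z^j\,\mathrm{tr}\,G(w)^j$ converges whenever $|z||w|^2<1$. It represents $\sum_\lambda(1-\lambda z)^{-1}$, where $\lambda$ runs over the eigenvalues of $G(w)$, so this function has no pole in that region. ∎

Our reductions start from two known gap problems.

**Proposition 2.3** *i) [3] Fix $c>1$. Given subsets $S_1,\dots,S_m$ of a finite set and an integer $1\le k\le m$, it is NP-hard to distinguish the case in which some cover has at most $k$ sets from the case in which every cover has more than $ck$ sets.*

*ii) [2] Fix an integer $g\ge1$. Given a $(2g+1)$-uniform hypergraph on $\{1,\dots,m\}$, it is NP-hard to distinguish the case in which some $\tau\in\{\pm1\}^m$ has $|\sum_{i\in S}\tau_i|=1$ for every edge $S$ from the case in which every $2$-coloring has a monochromatic edge.*

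## 3 Minimizing weighted condition number

For $a\in[0,1/2]$, define a linear map on $\mathcal S^n$ by

$$\mathcal H_a(X)=\tfrac12\left(B^{1-a}XB^a+B^aXB^{1-a}\right),$$

and consider the convex program

$$\mu_a=\inf\left\{\|BX\|^2\ :\ (t,X)\in\Xi,\ \mathcal H_a(X)\succeq I\right\}. \tag{$P_a$}$$

For $A=I$, this is the program [13, (10)] with its objective squared. For general $A$, $(P_{1/2})$ is equivalent to the relaxation [13, (42)]. Indeed, that relaxation requires $X\succ0$, $X^{-1}\preceq Y$ and $Y^2\preceq A$ for some $Y$. Since $Y^2\preceq A$ implies $Y\preceq B$, and $Y=B$ is allowed, the requirement is just $X\succeq B^{-1}$.

We first bound the condition number of a feasible point. The bound improves as $a$ decreases.

**Lemma 3.1** *If $X\in\mathcal S^n$ and $\mathcal H_a(X)\succeq I$, then $X\succ0$ and $\|(BX)^{-1}\|\le\cosh(a\ln K)$.*

*Proof.* Let $Y=B^{1-a}XB^a$, so that $Y+Y^T\succeq2I$. Every eigenvalue of $Y$ has real part at least one. Since $Y$ is similar to $B^{1/2}XB^{1/2}$, we get $X\succ0$. The matrix $U=2Y^{-1}-I$ satisfies

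$$I-U^TU=2Y^{-T}(Y+Y^T-2I)Y^{-1}\succeq0,$$

so $\|U\|\le1$. Let $D$ be the positive multiple of $B^a$ for which the spectrum of $D^2$ lies in $[K^{-a},K^a]$. Then $2(BX)^{-1}=2DY^{-1}D^{-1}=I+DUD^{-1}$. For unit vectors $u$ and $v$,

$$\begin{aligned}2u^T(BX)^{-1}v&\le u^Tv+\|Du\|\,\|D^{-1}v\|\le\tfrac12\|Du+D^{-1}v\|^2\\&\le\big\|[\,D\ \ D^{-1}]\big\|^2=\|D^2+D^{-2}\|\le K^a+K^{-a}.\end{aligned}$$

This proves the bound. ∎

For $a=1/2$, Lemma 3.1 says that $X\succeq B^{-1}$ implies $\Gamma(K)X^2\succeq B^{-2}$. This is the Kantorovich-type inequality of Fujii, Izumino, Nakamoto and Seo [8]; see also [1].

For $a<1/2$, the matrix $\mathcal H_a(X)$ can be indefinite even though $X\succ0$. The next lemma shows how small $a$ can be taken when $X$ is a good preconditioner. For $\nu\ge1$ and $\gamma(\nu)<a\le1/2$, set

$$\eta(a,\nu)=\min\left\{\frac{1-2a}{1-2\gamma(\nu)},\ \ \frac2\pi\sinh\Big(\frac{\ln\nu}4\Big)\ln\cot\frac{\pi a}2\right\}. \tag{6}$$

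Then $0\le\eta<1$ and $\eta(1/2,\nu)=0$. Moreover, $\eta$ is continuous and nondecreasing in $\nu$.

**Lemma 3.2** *Let $X\succ0$ satisfy $I\preceq XAX\prec\nu I$, and let $\gamma(\nu)<a\le1/2$. Then*

$$\mathcal H_a(X)\succeq\big(1-\eta(a,\nu)^2\big)I.$$

*Proof.* We start as in the interpolation proof of the Heinz–Kato inequality (see, e.g., [21]). Put

$$M(z)=B^{1/2+z}XB^{1/2-z}.$$

Both $M$ and $M^{-1}$ are entire. Their norms depend only on $\mathrm{Re}\,z$, because imaginary powers of $B$ are unitary. Since $M(1/2)=BX$ and $M(-1/2)=(BX)^T$, Proposition 2.2 (i) gives

$$\|M(z)\|<\sqrt\nu,\qquad\|M(z)^{-1}\|\le1\qquad(|\mathrm{Re}\,z|\le1/2). \tag{7}$$

Let $Q(z)=M(-z)^{-1}M(z)$. Then $Q(0)=I$. By (7), $Q(z)$ and its inverse have norm less than $\sqrt\nu$ on the strip. So the eigenvalues of $Q(z)$ lie in the annulus $\nu^{-1/2}<|\lambda|<\nu^{1/2}$.

On this annulus define

$$g(\lambda)=\varphi_\nu\Big(\frac{\zeta-\zeta^{-1}}{2\mathrm i}\Big)^2,\qquad\text{where }\zeta^2=\lambda.$$

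The argument of $\varphi_\nu$ equals $(\zeta/\mathrm i+\mathrm i/\zeta)/2$ and hence lies in $E_\nu$. As $\varphi_\nu$ is odd, the value does not depend on the sign of $\zeta$. Thus $g$ is holomorphic, $|g|<1$, and $g$ has a double zero at $1$. Also,

$$g(e^{2\mathrm i\theta})=\varphi_\nu(\sin\theta)^2\quad(\theta\text{ real}),\qquad g(-1)=\omega(\nu)^2 .$$

The matrix $g(Q(z))$, defined by the holomorphic functional calculus, is holomorphic in the open strip and is $O(|z|^2)$ near $0$. The substitution $w=\tan(\pi z/2)$ maps the open strip conformally onto $\mathbb D$. Proposition 2.2 (iii) therefore yields

$$|g(\lambda)|\le\tan^2(\pi x/2)\quad\text{for every eigenvalue }\lambda\text{ of }Q(x),\quad 0\le x<1/2. \tag{8}$$

Let $x_*=1/2-\gamma(\nu)$, so that $\tan(\pi x_*/2)=\omega(\nu)$. For $0\le x<x_*$, (8) shows that $-1$ is not an eigenvalue of $Q(x)$. Since $M(-x)=M(x)^T$, the symmetric matrix

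$$H(x)=\tfrac12\big(M(x)+M(x)^T\big)=\tfrac12M(-x)\big(Q(x)+I\big)$$

is nonsingular on $[0,x_*)$. As $H(0)\succ0$, it is positive definite on this whole interval.

Now fix $x=1/2-a\in[0,x_*)$ and $H=H(x)=\mathcal H_a(X)$. We use the standard decomposition of a matrix with positive definite symmetric part (cf. [6]):

$$M(x)=H^{1/2}(I+W)H^{1/2},\qquad W^T=-W.$$

Write the eigenvalues of $W$ as $\mathrm i\tan\theta_j$ with $|\theta_j|<\pi/2$. The matrix $Q(x)$ is similar to $(I-W)^{-1}(I+W)$, whose eigenvalues are $e^{2\mathrm i\theta_j}$. By (8), $\varphi_\nu(|\sin\theta_j|)\le\tan(\pi x/2)$. Proposition 2.1 (i) and the convexity of the tangent then give

$$|\sin\theta_j|\le\frac{\tan(\pi x/2)}{\tan(\pi x_*/2)}\le\frac x{x_*},\qquad
|\sin\theta_j|\le\frac{4b_\nu}\pi\,\mathrm{artanh}\tan\frac{\pi x}2=\frac{2b_\nu}\pi\ln\cot\frac{\pi a}2 .$$

In other words, $|\sin\theta_j|\le\eta:=\eta(a,\nu)$. The eigenvalues of $(I-W^2)^{-1}$ are $\cos^2\theta_j\ge1-\eta^2$. Using (7), we obtain

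$$I\succeq\tfrac12\big(M(x)^{-1}+M(x)^{-T}\big)=H^{-1/2}(I-W^2)^{-1}H^{-1/2}\succeq(1-\eta^2)H^{-1}.$$

Hence $H\succeq(1-\eta^2)I$. ∎

The two lemmas lead to our main theorem.

**Theorem 3.3** *Under Assumptions A.1 and A.2, the following hold for $a\in[0,1/2]$.*

*i) If $(P_a)$ is feasible, then its optimal value is attained.*

*ii) If $a>\gamma(\kappa^*)$, then $(P_a)$ is feasible and $\mu_a\le\kappa^*/(1-\eta(a,\kappa^*)^2)^2$.*

*iii) Every feasible point $(t,X)$ of $(P_a)$ satisfies $X\succ0$ and*

$$\kappa^*\le f(X)\le\cosh^2(a\ln K)\,\|BX\|^2 .$$

*iv) Let $(t,X)$ be feasible for $(P_a)$. If $t>0$, then $X/t$ is feasible for (1) and $f(X/t)=f(X)$. If $t=0$, take any $\bar X\in\Omega$, $\epsilon\in(0,1)$ and $\alpha\ge\cosh(a\ln K)\|B\bar X\|/\epsilon$. Then $\bar X+\alpha X$ is feasible for (1), and*

$$f(\bar X+\alpha X)\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2f(X).$$

*In particular, if $a>\gamma(\kappa^*)$, then every optimal solution $(t_a,X_a)$ of $(P_a)$ satisfies*

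$$f(X_a)\le\left(\frac{\cosh(a\ln K)}{1-\eta(a,\kappa^*)^2}\right)^2\kappa^*. \tag{9}$$

*Proof.* By Assumption A.1 and closedness, $d=\inf\{\|X\|:X\in\Omega\}>0$. Every $(t,X)\in\Xi$ satisfies $0\le t\le\|X\|/d$. Since $\Xi$ is closed, the sublevel sets of $(P_a)$ are compact. This proves (i).

For (ii), choose $\nu>\kappa^*$ with $\gamma(\nu)<a$, which is possible by continuity. Take a feasible point of (1) with value less than $\nu$, and rescale it to obtain $(t,X)\in\Xi$ with $X\succ0$ and $I\preceq XAX\prec\nu I$. By Lemma 3.2, $(t,X)/(1-\eta(a,\nu)^2)$ is feasible for $(P_a)$. Its objective value is less than $\nu/(1-\eta(a,\nu)^2)^2$. Letting $\nu\downarrow\kappa^*$ gives (ii).

Positive definiteness and the upper bound in (iii) follow from Lemma 3.1. The case $t>0$ of (iv) holds because $f$ is invariant under positive scaling. If $t=0$, then $X\in\Omega_\infty$, and so $\bar X+\alpha X\in\Omega$. Lemma 3.1 and the choice of $\alpha$ give

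$$\|B\bar X\|\le\epsilon\alpha\,\sigma_{\min}(BX).$$

Thus $s\bar X+\alpha X$ is nonsingular for all $s\in[0,1]$, and therefore $\bar X+\alpha X\succ0$. The singular values of $B(\bar X+\alpha X)$ lie between $(1-\epsilon)\alpha\sigma_{\min}(BX)$ and $(1+\epsilon)\alpha\|BX\|$. This proves (iv), which in turn implies the lower bound in (iii). Finally, (9) follows from (ii) and (iii). ∎

A suitable $a$ can be found without knowing $\kappa^*$.

**Corollary 3.4** *i) Problem $(P_{1/2})$ has an optimal solution, and each one satisfies*

$$\mu_{1/2}\le\kappa^*\le f(X_{1/2})\le\Gamma(K)\,\mu_{1/2}.$$

*ii) Let $J=\lfloor\ln K\rfloor+1$. For each $a\in\{j/(2J):j=1,\dots,J\}$ such that $(P_a)$ is feasible, take an optimal solution $(t_a,X_a)$. The $X_a$ with the smallest value of $f$ satisfies (4).*

*Proof.* Statement (i) follows from Theorem 3.3, since $\gamma(\kappa^*)<1/2$, $\eta(1/2,\kappa^*)=0$ and $\cosh^2(\frac12\ln K)=\Gamma(K)$. The grid in (ii) contains $1/2$, so the first bound in (4) holds.

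For the second bound, write $\gamma=\gamma(\kappa^*)$. Let $a$ be the smallest grid point with $a\ge\gamma+1/(2J)$, or let $a=1/2$ if there is none. In both cases $\gamma<a\le\gamma+1/J$. Hence

$$\cosh^2(a\ln K)\le K^{2a}\le e^2\kappa(A)^\gamma.$$

Put $\eta=\eta(a,\kappa^*)$. In the first case, (6) gives $1-\eta^2\ge1-\eta\ge2(a-\gamma)\ge1/J$. In the second case $\eta=0$. The bound now follows from (9) and $J\le1+\ln K$. ∎

For $A=I$, statement (i) and Theorem 3.3 (iv) recover the exact and solvable reformulation of [13]. As an ill conditioned example, suppose that $\kappa(A)=10^{16}$ and $\kappa^*\le2$. Taking $a=0.02$ gives $\eta(a,\kappa^*)<0.384$ and $\cosh(a\ln K)<1.069$. Then (9) guarantees $f(X_a)<1.6\,\kappa^*$, whereas the right side of (2) is at least $10^8$.

**Remark.** Let $\Omega=\{Q_0+\sum_{i=1}^my_iQ_i:y\in\mathbb R^m\}$ be affine. By Assumption A.1 we may take $Q_0,\dots,Q_m$ linearly independent. Then $(P_a)$ is the semidefinite program

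$$\min\Big\{s:\ \begin{bmatrix}I&BX\\XB&sI\end{bmatrix}\succeq0,\ \ \mathcal H_a(X)\succeq I,\ \ X=tQ_0+\sum_{i=1}^my_iQ_i,\ \ t\ge0\Big\}.$$

Suppose that the data are rational and include an upper bound $\bar\kappa\ge\kappa^*$, and let $\epsilon\in(0,1)$. Then a feasible point of (1) satisfying (4) up to a factor $1+\epsilon$ can be found in time polynomial in the input length and $\ln(1/\epsilon)$.

To see this, write poly for such a polynomial. For the two values of $a$ used in the preceding proof, $1\le\mu_a\le J^2\bar\kappa$. Hence an optimal $(t,y)$ has norm at most $2^{\rm poly}$. Multiply it by $1+\epsilon/8$ and increase $t$ slightly. The result is the center of a ball of radius $2^{-\rm poly}$ on which

$$t\ge2^{-\rm poly},\qquad \mathcal H_a(X)\succeq(1+2^{-\rm poly})I,\qquad \|BX\|^2\le(1+\epsilon/2)\mu_a.$$

Powers of $A$ and extreme eigenpairs can be approximated to within $2^{-\rm poly}$ in polynomial time. So the ellipsoid method [10] finds a feasible point with $t>0$ and objective value at most $(1+\epsilon)\mu_a$. ∎

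## 4 Hardness of approximation

In this section all instances have a rational diagonal matrix $A$ and a rational affine set $\Omega$. They thus belong to the class treated in the preceding remark.

### 4.1 Optimality of the constant $\Gamma(K)$

**Theorem 4.1** *Fix a rational $K>1$ and a number $1\le\Gamma'<\Gamma(K)$. Given a diagonal $A$ with $\kappa(A)=K^2$, an affine set $\Omega$ and a rational $h>0$, it is NP-hard to distinguish $\kappa^*\le h^2$ from $\kappa^*>\Gamma'h^2$.*

*Proof.* Let $B_0=\mathrm{Diag}(1,K)$. For $0\ne y\in\mathbb R^2$, put

$$\Pi=\frac{B_0yy^T}{y^TB_0y},\qquad G=\|\Pi\|=\frac{\|B_0y\|\,\|y\|}{y^TB_0y}.$$

Then $\Pi^2=\Pi$. Also $\|I-\Pi\|=G$, because $I-\Pi$ is the adjugate of the $2\times2$ matrix $\Pi$. At $y=(\sqrt K,1)$ we have $G^2=\Gamma(K)$. We can therefore fix a rational $y$, an integer $R\ge2G$ and a rational $\delta\in(0,1)$ such that

$$G':=G\Big(\frac1{1+\delta R}-\delta\Big)>\sqrt{\Gamma'}.$$

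Take a set cover instance from Proposition 2.3 (i) with $c=2/\delta$. Set $L=2m/\delta$ and

$$Y(s)=(1+sR)B_0^{-1}+sL\,\frac{yy^T}{y^TB_0y}\in\mathcal S^2 .$$

For $s\ge0$,

$$B_0Y(s)=(1+sR)I+sL\Pi,\qquad (B_0Y(s))^{-1}=\frac{I-\Pi}{1+sR}+\frac{\Pi}{1+sR+sL}.$$

For $s\in\{0,1\}$, the singular values of $B_0Y(s)$ thus lie in $[1,1+R+LR]$. On the other hand,

$$\|(B_0Y(s))^{-1}\|\ge\frac G{1+sR}-\frac G{sL}\ge G'\qquad\text{if }\ \frac1{2m}\le s\le\delta. \tag{10}$$

Let $\ell_1,\dots,\ell_q$ be the following affine functions of $\tau\in\mathbb R^m$:

- the coordinates $\tau_i$;
- the function $\sum_{i:\,u\in S_i}\tau_i-1$, for each element $u$ of the ground set;
- the function $k-\sum_i\tau_i$.

Put $h=1+R+LR+2m^2$ and

$$\begin{aligned}X(\tau)&=\mathrm{Diag}\big(h,\ Y(\tau_1),\dots,Y(\tau_m),\ 1+2m\ell_1(\tau),\dots,1+2m\ell_q(\tau)\big),\\
B&=\mathrm{Diag}(1,\ B_0,\dots,B_0,\ 1,\dots,1).\end{aligned}$$

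Let $A=B^2$ and $\Omega=\{X(\tau):\tau\in\mathbb R^m\}$. Assumption A.1 is clear. We may suppose that the system $\ell_1,\dots,\ell_q\ge0$ is solvable, since otherwise linear programming shows that there is no cover with at most $k$ sets. Then Assumption A.2 holds as well.

Suppose that $\tau$ is the indicator vector of a cover with at most $k$ sets. Then $0\le\ell_j(\tau)\le m$ for all $j$. Hence $X(\tau)\succ0$ and the singular values of $BX(\tau)$ lie in $[1,h]$. This gives $\kappa^*\le h^2$.

Suppose instead that every cover has more than $2k/\delta$ sets, and let $X(\tau)\succ0$. Then $\ell_j(\tau)>-1/(2m)$ for all $j$. In particular, $\sum_{i:\,u\in S_i}\tau_i>1/2$ for each element $u$. Therefore $T=\{i:\tau_i\ge1/(2m)\}$ indexes a cover. Moreover,

$$\sum_{i\in T}\tau_i<k+\frac1{2m}+\frac m{2m}\le2k.$$

Since $|T|>2k/\delta$, some $i\in T$ has $\tau_i\le\delta$. By (10), $f(X(\tau))\ge h^2G'^2$. Hence $\kappa^*\ge h^2G'^2>\Gamma'h^2$. ∎

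### 4.2 Optimality of the exponent $\gamma$

The instances above have large $\kappa^*$. To treat bounded $\kappa^*$, we construct a line segment whose endpoints are good preconditioners and whose points near the middle are all poor. The first ingredient is a Toeplitz matrix with an exponentially large resolvent. The use of geometric pseudo-eigenvectors for this purpose goes back to Reichel and Trefethen [19].

**Lemma 4.2** *Let $0<x<1/2$ and $0<w_0<w_1<\tan(\pi x/2)$. There exist a rational $\rho>1$, constants $R\in(w_1,1)$ and $c>0$, and rational numbers $p_j=-p_{-j}$, finitely many of them nonzero, with the following property. For all sufficiently large $N$, the matrices*

$$Z=[p_{i-j}]_{i,j=1}^N,\qquad D=\mathrm{Diag}(1,\rho,\dots,\rho^{N-1}),\qquad V=DZD^{-1}$$

*satisfy $\|V\|\le R$ and*

$$\sigma_{\min}(wI-V)\le c\,\rho^{-(1-2x)N}\qquad\forall w\in[w_0,w_1].$$

*Proof.* Choose $\sigma\in(0,1)$ with $\tan(\sigma\pi x/2)>w_1$, and consider

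$$P(\zeta)=\tan\Big(\frac{\sigma\pi}4\cdot\frac{\zeta-\zeta^{-1}}{\rho-\rho^{-1}}\Big).$$

On the annulus $\rho^{-1}\le|\zeta|\le\rho$ we have $|\mathrm{Re}(\zeta-\zeta^{-1})|\le\rho-\rho^{-1}$. So $P$ is holomorphic near this annulus, and $|P|<1$ on it. As $\rho\downarrow1$, $P(\rho^{2x})\to\tan(\sigma\pi x/2)$. Fix a rational $\rho>1$ with $P(\rho^{2x})>w_1$.

The Laurent coefficients of $P$ are real, and $P(1/\zeta)=-P(\zeta)$. Truncating and rounding its Laurent series gives $p(\zeta)=\sum_{|j|\le d}p_j\zeta^j$, with rational $p_j=-p_{-j}$, such that

$$w_1<p(\rho^{2x})\le R:=\max_{\rho^{-1}\le|\zeta|\le\rho}|p(\zeta)|<1 .$$

The matrix $V=[p_{i-j}\rho^{i-j}]$ is a compression of the operator of multiplication by $p(\rho e^{\mathrm i\theta})$ on $L^2$ of the circle. Hence $\|V\|\le R$.

Since $p(1)=0$, there is $\zeta_0>1$ with $p<w_0$ on $[1,\zeta_0]$. Each $w\in[w_0,w_1]$ therefore equals $p(\zeta)$ for some $\zeta\in[\zeta_0,\rho^{2x}]$. Let $y=(\zeta^{-j})_{j=1}^N$. The $i$th entry of $(wI-Z)y$ vanishes for $d<i\le N-d$. For every $i$, it has modulus at most $(1+\sum_j|p_j|\rho^{|j|})\zeta^{-i}$. Splitting off the first $d$ and the last $d$ coordinates, we get

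$$(wI-Z)y=r+r',\qquad\|Dr\|\le c_1,\qquad\|r'\|\le c_1\zeta^{-N},$$

where $c_1$ does not depend on $N$ or $w$.

As $Z$ is skew-symmetric, $\|(wI-Z)^{-1}\|\le1/w_0$. Put $y'=y-(wI-Z)^{-1}r'$, and fix a positive integer $L$ with $\zeta_0^L\ge1+c_1/w_0$. Then

$$y'_{N-L}\ge\zeta^{-N}(\zeta^L-c_1/w_0)\ge\rho^{-2xN}.$$

Thus $\|Dy'\|\ge\rho^{-L-1}\rho^{(1-2x)N}$, whereas $\|(wI-V)Dy'\|=\|Dr\|\le c_1$. The claim follows with $c=c_1\rho^{L+1}$. ∎

We now substitute this matrix into a $2\times2$ matrix function built from the conformal map of the ellipse.

**Lemma 4.3** *Let $\nu>1$ and $0<\beta<\gamma(\nu)$. There exist a rational $\rho>1$ and $\delta>0$ with the following property. Put $D=\mathrm{Diag}(1,\rho,\dots,\rho^{N-1})$ and $B_N=\mathrm{Diag}(D^2,D^2)$. For all sufficiently large $N$, one can compute in time polynomial in $N$ a rational affine map $Y_N:\mathbb R\to\mathcal S^{2N}$ such that:*

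*i) $Y_N(\pm1)\succ0$, and the singular values of $B_NY_N(\pm1)$ lie in $[\nu^{-1/4},\nu^{1/4}]$;*

*ii) $\sigma_{\min}(B_NY_N(s))\le\kappa(B_N)^{-\beta}$ whenever $|s|\le\delta$.*

*Proof.* Choose $x$ with $1/2-\gamma(\nu)<x<1/2-\beta$. Then $\omega(\nu)<\tan(\pi x/2)$. By continuity, there are $\nu_1\in(1,\nu)$ and $w_0,w_1$ with

$$0<w_0<\omega_1:=\omega(\nu_1)<w_1<\tan(\pi x/2).$$

Take $\rho,R,Z,V$ from Lemma 4.2.

*Step 1: a holomorphic matrix function.* Let $\psi=\varphi_{\nu_1}^{-1}$. The only zeros of $1-\psi^2$ in $\mathbb D$ are $\pm\omega_1$, and they are simple. Put

$$b(w)=\frac{\omega_1^2-w^2}{1-\omega_1^2w^2},\qquad v=\Big(\frac{1-\psi^2}b\Big)^{1/2},\qquad u=bv,\qquad F=\begin{bmatrix}u&\psi\\-\psi&v\end{bmatrix}.$$

The quotient under the root is holomorphic and has no zeros, and we take the holomorphic root with $v(0)>0$. The functions $u,v$ are even, $\psi$ is odd, and all three have real Taylor coefficients. Moreover, $u(0)>0$ and $\det F=uv+\psi^2=1$.

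For $\xi=(\zeta+\zeta^{-1})/2\in E_{\nu_1}$, the parallelogram law gives

$$2|\xi|^2+2|1-\xi^2|=|\zeta|^2+|\zeta|^{-2}<\nu_1^{1/2}+\nu_1^{-1/2}.$$

The squared Frobenius norm of $F$ is subharmonic, and near the unit circle it equals

$$(|b|+|b|^{-1})\,|1-\psi^2|+2|\psi|^2.$$

Since $|b(w)|\to1$ uniformly as $|w|\to1$, the maximum principle bounds it by $\nu_1^{1/2}+\nu_1^{-1/2}$ on $\mathbb D$. The two singular values of $F$ have product one. Consequently,

$$\|F(w)\|=\|F(w)^{-1}\|\le\nu_1^{1/4}<\nu^{1/4}\qquad(w\in\mathbb D).$$

Note also that $uv=1-\psi^2$ is positive at $w_0$ and negative at $w_1$.

*Step 2: rational data.* Approximate $u,v,\psi$ uniformly on $|w|\le R$ by polynomials $\tilde u,\tilde v,\tilde\psi$ with rational coefficients and the same parities. Define

$$F_s=\begin{bmatrix}\tilde u&s\tilde\psi\\-s\tilde\psi&\tilde v\end{bmatrix}\qquad(s\in\mathbb R).$$

The matrices $F_1$ and $F_{-1}$ are conjugate by $\mathrm{Diag}(1,-1)$. If the approximation is close enough, then

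$$F_{\pm1}(0)\succ0,\qquad\|F_{\pm1}(w)\|\le\nu^{1/4},\quad\|F_{\pm1}(w)^{-1}\|\le\nu^{1/4}\quad(|w|\le R), \tag{11}$$

and $\tilde u\tilde v$ is positive at $w_0$ and negative at $w_1$. Hence there is $\delta\in(0,1)$ such that

$$\det F_s(w_0)>0>\det F_s(w_1)\qquad(|s|\le\delta). \tag{12}$$

None of these choices depends on $N$. We define

$$Y_N(s)=B_N^{-1/2}F_s(Z)B_N^{-1/2}.$$

This map is affine, rational and computable in time polynomial in $N$. Since $Z$ is skew-symmetric, $\tilde u(Z)$ and $\tilde v(Z)$ are symmetric, while $\tilde\psi(Z)$ is skew-symmetric. So $Y_N(s)$ is symmetric. Furthermore,

$$B_NY_N(s)=B_N^{1/2}F_s(Z)B_N^{-1/2}=F_s(V).$$

*Step 3: the endpoints.* Apply Proposition 2.2 (ii) to $F_{\pm1}$ and to their inverses. By (11), this gives the singular value bounds in (i).

For $\theta\in[0,1]$, the matrix $\theta Z$ is skew-symmetric and similar to $\theta V$, so its spectrum lies in $|w|\le R$. By (11), $F_{\pm1}(\theta Z)$ is symmetric and nonsingular for all such $\theta$, and it is positive definite for $\theta=0$. Hence $F_{\pm1}(Z)\succ0$, and (i) follows.

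*Step 4: the middle of the segment.* Let $|s|\le\delta$. By (12), there are $w\in[w_0,w_1]$ and a unit vector $z\in\mathbb R^2$ with $F_s(w)z=0$. Let $y$ be a unit vector with $\|(V-wI)y\|=\sigma_{\min}(wI-V)$. Write $F_s(w)=\sum_jF_{s,j}w^j$. Then

$$F_s(V)(z\otimes y)=\sum_j(F_{s,j}z)\otimes(V^j-w^jI)y .$$

As $\|V\|\le1$ and $|w|\le1$, we have $\|(V^j-w^jI)y\|\le j\|(V-wI)y\|$. Lemma 4.2 now gives

$$\sigma_{\min}(F_s(V))\le c_2\,\rho^{-(1-2x)N},$$

with $c_2$ independent of $N$ and $s$. Since $1-2x>2\beta$ and $\kappa(B_N)=\rho^{2(N-1)}$, statement (ii) holds for all large $N$. ∎

**Theorem 4.4** *Fix $\nu>1$ and $0<\beta<\gamma(\nu)$. Given a diagonal $A$ and an affine set $\Omega$, it is NP-hard to distinguish*

$$\kappa^*\le\nu\qquad\text{from}\qquad\kappa^*\ge\kappa(A)^\beta$$

*under either of the following restrictions:*

*i) $\kappa(A)$ equals a suitable constant, which can be chosen arbitrarily large;*

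*ii) $\kappa(A)^\beta\ge2^{n^{1-\epsilon}}>\nu$, where $\epsilon\in(0,1)$ is any fixed number.*

*Proof.* Take $\delta$, $B_N$ and $Y_N$ from Lemma 4.3. Fix a rational $\theta$ with $0<\theta\le1-\nu^{-1/4}$, so that $1\pm\theta\in[\nu^{-1/4},\nu^{1/4}]$. Fix an integer $g\ge1$ with $(2g+1)\delta\theta\ge1$.

Consider a $(2g+1)$-uniform hypergraph on $\{1,\dots,m\}$ with edges $S_1,\dots,S_q$, and put $\ell_j(\tau)=\theta\sum_{i\in S_j}\tau_i$. Define

$$\begin{aligned}X(\tau)&=\mathrm{Diag}\big(1,\ Y_N(\tau_1),\dots,Y_N(\tau_m),\ 1+\ell_1(\tau),1-\ell_1(\tau),\dots,1+\ell_q(\tau),1-\ell_q(\tau)\big),\\
B&=\mathrm{Diag}(1,\ B_N,\dots,B_N,\ 1,\dots,1).\end{aligned}$$

Let $A=B^2$ and $\Omega=\{X(\tau):\tau\in\mathbb R^m\}$. Then $\kappa(A)=\kappa(B_N)^2=\rho^{4(N-1)}$. Assumption A.1 is clear. Assumption A.2 holds because $Y_N(0)$ is the average of $Y_N(1)$ and $Y_N(-1)$, so that $X(0)\succ0$.

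Suppose that $\tau\in\{\pm1\}^m$ has $|\sum_{i\in S_j}\tau_i|=1$ for all $j$. By Lemma 4.3 (i), $X(\tau)\succ0$ and all singular values of $BX(\tau)$ lie in $[\nu^{-1/4},\nu^{1/4}]$. Hence $\kappa^*\le\nu$.

Suppose instead that every $2$-coloring has a monochromatic edge, and let $X(\tau)\succ0$. Then $|\ell_j(\tau)|<1$ for all $j$. If all $|\tau_i|>\delta$, the signs of the $\tau_i$ would be constant on some edge $S_j$. This would give $|\ell_j(\tau)|>(2g+1)\delta\theta\ge1$, a contradiction. So some $|\tau_i|\le\delta$. Since $\|BX(\tau)\|\ge1$, Lemma 4.3 (ii) yields

$$f(X(\tau))\ge\kappa(B_N)^{2\beta}=\kappa(A)^\beta.$$

Hence $\kappa^*\ge\kappa(A)^\beta$.

By Proposition 2.3 (ii), it remains only to choose $N$ polynomial in $m+q$. For (i), let $N$ be any sufficiently large constant. For (ii), fix a positive integer $j$ with $(1+1/j)(1-\epsilon)<1$, and let $N=\max\{N_0,(m+q)^j\}$. Then

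$$N\le n=1+2Nm+2q\le3N^{1+1/j}.$$

Since $\kappa(A)^\beta=\rho^{4\beta(N-1)}$, restriction (ii) holds once the constant $N_0$ is large enough. ∎

Combining this with Section 3 determines the exponent exactly.

**Corollary 4.5** *Fix $\nu>1$, and consider the rational instances of (1) with $\Omega$ affine and $\kappa^*\le\nu$. If $\beta>\gamma(\nu)$, then a feasible $X$ with $f(X)=O(\kappa(A)^\beta)$ can be found in polynomial time. If $\beta<\gamma(\nu)$, this is impossible unless P = NP.*

*Proof.* The first claim follows from Corollary 3.4, the remark after it, and the monotonicity of $\gamma$. For the second, apply Theorem 4.4 (i) with an exponent strictly between $\max\{\beta,0\}$ and $\gamma(\nu)$, and take $\kappa(A)$ large. Running the algorithm for its time bound and checking its output would then distinguish the two cases. ∎

## 5 Concluding remarks

The convex reformulation of Lu and Pong is the exact case of a family of guarantees for the weighted problem (1). Unless P = NP, the ratio $\Gamma(K)$ cannot be lowered for any rational $K>1$, and the exponent $\gamma(\nu)$ cannot be lowered under any promise $\kappa^*\le\nu$ with $\nu>1$. The same conformal map accounts for both sides of the second result: it controls the Heinz mean in Lemma 3.2 and generates the hard instances in Lemma 4.3.

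Two questions remain open. Our lower bound determines the exponent in (4), but it does not show whether the factor $(1+\ln K)^2$ is needed. Also, the hard instances use general affine sets. Diagonal preconditioners can be optimized exactly [13], and we do not know whether the same thresholds hold when $\Omega$ is described by a sparsity pattern.

## References

[1] T. Ando. Square inequality and strong order relation. *Adv. Oper. Theory*, 1:1–7, 2016.

[2] P. Austrin, V. Guruswami and J. Håstad. $(2+\varepsilon)$-Sat is NP-hard. *SIAM J. Comput.*, 46:1554–1573, 2017.

[3] M. Bellare, S. Goldwasser, C. Lund and A. Russell. Efficient probabilistically checkable proofs and applications to approximation. In *Proc. 25th ACM Symposium on Theory of Computing*, 294–304, 1993.

[4] F. Brarda, T. Xu, V. Kalantzis, R. P. Li and Y. Xi. Factored sparse approximate inverse preconditioning via spectral optimization. arXiv:2606.22742, 2026.

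[5] X. Chen, R. S. Womersley and J. J. Ye. Minimizing the condition number of a Gram matrix. *SIAM J. Optim.*, 21:127–148, 2011.

[6] C. R. DePrima and C. R. Johnson. The range of $A^{-1}A^*$ in $GL(n,\mathbb C)$. *Linear Algebra Appl.*, 9:209–222, 1974.

[7] M. L. Doğan, A. Ergür and E. Tsigaridas. Optimal preconditioning is a geodesically convex optimization problem. arXiv:2512.06618, 2025.

[8] M. Fujii, S. Izumino, R. Nakamoto and Y. Seo. Operator inequalities related to Cauchy–Schwarz and Hölder–McCarthy inequalities. *Nihonkai Math. J.*, 8:117–122, 1997.

[9] W. Gao, Z. Qu, M. Udell and Y. Ye. Scalable approximate optimal diagonal preconditioning. arXiv:2312.15594, 2023.

[10] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.

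[12] S. Kanas and T. Sugawa. On conformal representations of the interior of an ellipse. *Ann. Acad. Sci. Fenn. Math.*, 31:329–348, 2006.

[13] Z. Lu and T. K. Pong. Minimizing condition number via convex programming. *SIAM J. Matrix Anal. Appl.*, 32:1193–1211, 2011. Numbering refers to the manuscript revised June 22, 2011.

[14] P. Maréchal and J. J. Ye. Optimizing condition numbers. *SIAM J. Optim.*, 20:935–947, 2009.

[15] Z. Nehari. *Conformal Mapping*. McGraw-Hill, 1952.

[16] V. Paulsen. *Completely Bounded Maps and Operator Algebras*. Cambridge University Press, 2002.

[17] Z. Qu, W. Gao, O. Hinder, Y. Ye and Z. Zhou. Optimal diagonal preconditioning. arXiv:2209.00809, 2022.

[18] T. J. Ransford and M. C. White. Holomorphic self-maps of the spectral unit ball. *Bull. London Math. Soc.*, 23:256–262, 1991.

[19] L. Reichel and L. N. Trefethen. Eigenvalues and pseudo-eigenvalues of Toeplitz matrices. *Linear Algebra Appl.*, 162–164:153–185, 1992.

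[20] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[21] S. Steinerberger. Refined Heinz–Kato–Löwner inequalities. arXiv:1608.05050, 2016.
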